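# Matched Traces: When Multi-step Off-policy Actor-Critic Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step returns enter an actor-critic algorithm twice, in the critic's target and in the actor's gradient. The two traces are often tuned separately, and convergence proofs usually rely on one component being much slower than the other. We show that, for tabular learning from a fixed behavior policy, the relation between the two traces decides convergence.

If the actor differentiates the backup that the critic fits, as in the DoMo-AC algorithm of Tang et al. (2023), the sampled algorithm converges almost surely to optimality. This holds from every initialization and at every ratio of the step sizes. Conversely, two different finite V-trace thresholds, or two different values of $\lambda<1$, can make projected-gradient actor-critic oscillate forever, however close they are. So can the actor update of IMPALA. The failure occurs at any prescribed step-size ratio, even from an optimal policy and an almost exact critic.

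## 1. Introduction

Off-policy learning lets an agent improve from data that it did not choose. For policy evaluation, multi-step methods are well understood. Retrace, V-trace and TD($\lambda$) are contractions with the correct fixed point, and the trace only balances speed against variance (Munos et al., 2016; Espeholt et al., 2018).

Control is less clear. Tang et al. (2023) proposed to use one multi-step operator for both improvement and evaluation. They proved an accelerated rate for the resulting algorithm, DoMo-VI, which solves a control problem at every iteration. Their practical algorithm, DoMo-AC, replaces this oracle by one stochastic gradient step and comes without a convergence theorem. They also give no guarantee for the variants in which only the actor or only the critic is multi-step.

Standard arguments cannot tell these designs apart. With an exact critic, all traces give the actor the same action values, so an analysis that lets the critic equilibrate never sees the difference. We therefore ask which pairs of traces are sound when actor and critic learn on the same time scale.

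**Matched traces converge.** DoMo-AC converges almost surely to optimality for every concave trace, with softmax or projected updates (Section 3). It needs no oracle, no pessimistic initialization and no small step-size ratio. With a fast actor and a pessimistic start, its mean flow also recovers the speed-up of DoMo-VI.

**Mismatched traces fail.** For the V-trace, TD($\lambda$) and Retrace families, matching is also necessary (Section 4). An arbitrarily small mismatch can be amplified into a recurring loss almost as large as the whole range of the rewards.

## 2. Background

Consider a finite Markov decision process (MDP) with bounded rewards of mean $r(x,a)$, kernel $P$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. The kernel may be substochastic, in which case the missing mass ends the episode. We write $\mathcal T^\pi$ for the Bellman operator, $\pi_x=\pi(\cdot|x)$, $\|\cdot\|$ for the sup norm and $|\cdot|$ for the Euclidean norm. Data come from a fixed behavior policy $\mu$ with full support, and $\rho=\pi/\mu$.

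### 2.1 Off-policy evaluation

A *trace* is a concave nondecreasing function $f$ on $[0,\infty)$ with $0\le f(\rho)\le\rho$. It is *truncating* if it is not the identity. The standard examples are V-trace $\min(\bar c,\rho)$, TD($\lambda$) $\lambda\rho$, and Retrace $\lambda\min(1,\rho)$. One-step learning is $f=0$.

Along a trajectory, let $\delta_t=R_t+\gamma V(X_{t+1})-V(X_t)$ and $c_t=f(\rho_t)$, and let $c_{t:s}=c_t\cdots c_s$. Define
$$\hat u_t=\sum_{s\ge t}\gamma^{s-t}c_{t:s-1}\rho_s\delta_s,\qquad \mathcal R_f^\pi V(x)=V(x)+\mathbb E_\mu[\hat u_0\mid X_0=x].$$
With $C(x,y)=\sum_a\mu(a|x)f(\rho(x,a))P(y|x,a)$, this reads
$$\mathcal R_f^\pi V=V+(I-\gamma C)^{-1}(\mathcal T^\pi V-V).\tag{1}$$
The linear part $\Gamma^\pi=\gamma(I-\gamma C)^{-1}(P^\pi-C)$ is nonnegative, and by (1) its row sums are at most $\gamma$. Thus $\mathcal R_f^\pi$ is a monotone contraction with fixed point $V^\pi$.

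Throughout, $W=\mathcal R_f^\pi V$ and $u=W-V$. State by state,
$$W(x)=\sum_a\Big[\pi(a|x)\,(r+\gamma PV)(x,a)+\mu(a|x)f(\rho(x,a))\,\gamma(Pu)(x,a)\Big].\tag{2}$$

### 2.2 Optimal control by actor-critic

Iteration $k$ draws a fresh trajectory under $\mu$ from a fixed initial law. It uses the backups that start before a stopping time $T$, such as a constant or the end of the episode. The critic update is
$$V_{k+1}(x)=V_k(x)+\alpha_k\sum_{t<T}\mathbf 1\{X_t=x\}\,\hat u_t .$$
Its mean direction is $Du$, where $D=\operatorname{diag}(b)$ and $b(x)=\mathbb E\sum_{t<T}\mathbf 1\{X_t=x\}$.

The actor has its own trace $f_A$, which defines $c^A_t$, $\hat u^A_t$ and $W_A$. Its direction is
$$\hat g(x,a)=\sum_t w_t\,\frac{\mathbf 1\{X_t=x,A_t=a\}}{\mu(a|x)}\big(\delta_t+\gamma\,\psi(x,a)\,\hat u^A_{t+1}\big).$$
We consider two actors.

- The *gradient actor* has $\psi=f_A'(\rho)$, the right derivative, and $w_t=\sum_{s\le t,\,s<T}\gamma^{t-s}c^A_{s:t-1}$. Then $\hat g$ is the gradient of $\sum_{s<T}\hat u^A_s$ in $\pi$. The case $f_A=f$ is DoMo-AC. Our results also hold with $w_t=\mathbf 1\{t<T\}$, which for $f_A=\lambda\rho$ is importance-weighted generalized advantage estimation (GAE; Schulman et al., 2016).
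- The *IMPALA actor* has $f_A=f$, $\psi=1$ and $w_t=\mathbf 1\{t<T\}$. As in the operator of Tang et al. (2023), the ratio multiplying $\delta_t$ is not clipped.

In each case, the Markov property gives $\mathbb E\,\hat g(x,a)=\omega(x)(Q(x,a)-V(x))$, where $\omega$ is bounded, $\omega\ge b$, and
$$Q(x,a)=r(x,a)+\gamma(1-\psi(x,a))(PV)(x,a)+\gamma\,\psi(x,a)(PW_A)(x,a).\tag{3}$$
Let $\Sigma_x=\operatorname{diag}(\pi_x)-\pi_x\pi_x^\top$. The policy is updated by Euclidean projection onto the simplex, or through softmax logits $\theta$:
$$\pi_x\leftarrow\operatorname{Proj}(\pi_x+\beta_k\hat g_x)\qquad\text{or}\qquad\theta_x\leftarrow\theta_x+\beta_k\Sigma_x\hat g_x .$$

**Assumption 1 (Sampling and step sizes).** The time $T$ has geometric tails, and $b_{\min}=\min_xb(x)>0$. For some $B\ge1$,
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^q<\infty,\qquad 1/B\le\beta_k/\alpha_k\le B.$$
Here $q\in(1,2]$ is such that $\gamma^q\max_{\pi,x}\mathbb E_\mu[c_0^q\mid X_0=x]<1$ for both traces.

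If the traces are bounded by $1$, then $q=2$ works. In general, every $q$ close enough to $1$ works, because $\mathbb E_\mu\rho^q\le(\min\mu)^{1-q}$. Steps of order $1/k$ are therefore always allowed, even when the returns have infinite variance.

## 3. Actor-critic with matched traces

### 3.1 Convergence of DoMo-AC

**Theorem 2 (Matched traces converge).** Use the gradient actor with $f_A=f$, with projected or softmax updates. Under Assumption 1, for every finite MDP and every initialization,
$$V_k\to V^*\quad\text{and}\quad V^{\pi_k}\to V^*\qquad\text{almost surely}.$$

The constant $B$ is arbitrary and the ratio may fluctuate. In particular, the critic need not be able to keep up with the actor.

### 3.2 Understanding the convergence

The iterates track the following *mean flow*. A solution is a locally Lipschitz path $(\pi,V)$ such that, at almost every time, $\dot V=Du$ and
$$\begin{aligned}&\langle\kappa_xQ_x-\dot\pi_x,\ p-\pi_x\rangle\le0\ \text{ for all distributions }p&&\text{(projected)},\\&\dot\pi_x=\kappa_x\Sigma_x^2Q_x&&\text{(softmax)}.\end{aligned}\tag{4}$$
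The gains $\kappa_x(t)\ge b(x)/B$ are bounded and measurable. For the gradient actor, $\psi$ in (3) may take any value between the one-sided derivatives of $f_A$ at $\rho$.

**Lemma 3 (The actor never lowers a target).** With matched traces, every solution satisfies, almost everywhere,
$$\dot W=\Gamma^\pi\dot V+(I-\gamma C)^{-1}E,\qquad E(x):=\langle Q_x,\dot\pi_x\rangle\ge0 .$$
Consequently, the negative part of $Du$ decays in sup norm at exponential rate at least $(1-\gamma)b_{\min}$.

The actor ascends only an average of the critic's targets. The lemma says that it also weakly raises each target separately, however wrong the critic is. The critic is therefore asymptotically nondecreasing, which rules out oscillation.

Fast actors are useful because they recover the multi-step speed-up. Let $\pi^*$ be optimal, and let $\eta^*=\|\Gamma^{\pi^*}\|\le\gamma$ be the contraction rate that appears in the analysis of DoMo-VI.

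**Proposition 4 (Speed-up of the mean flow).** Consider the matched projected flow with all $\kappa_x\ge\kappa$. Suppose that $\mathcal T^{\pi(0)}V(0)\ge V(0)$, and let $e_0=\|V^*-V(0)\|$. Then, for $t>0$,
$$\|V^*-V^{\pi(2t)}\|\le e^{-(1-\eta^*)b_{\min}t}\,e_0+\frac{\sqrt{2e_0/(\kappa t)}}{(1-\gamma)(1-\eta^*)} .$$

## 4. Actor-critic with mismatched traces

### 4.1 Failure of convergence

**Theorem 5 (Mismatched traces fail).** Let $f$ and $f_A$ be truncating, and use projected updates. Take either the gradient actor with $f_A(\rho)\ne f(\rho)$ for some $\rho>1$, or the IMPALA actor. For every $B\ge1$ and $\zeta\in(0,1)$, there exist

- a finite episodic MDP with rewards in $[-1,0]$,
- a behavior policy and an initial law, with $T$ the end of the episode, and
- an optimal policy $\pi_0$ and a critic $V_0$ with $\|V_0-V^*\|\le\zeta$,

such that the following holds. If Assumption 1 holds with this $B$ and $\sum_k\alpha_k^q$ is small enough, then with probability at least $1-\zeta$,
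$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|\ge1-\zeta .$$

For example, the theorem applies to $\alpha_k=\beta_k=1/(k+k_0)$ with $k_0$ large. No adversary schedules the updates: episodes are independent, and every visited state is updated.

Theorems 2 and 5 give the following classification.

**Corollary 6 (Matching is necessary and sufficient).** Let each of $f,f_A$ be a V-trace with $\bar c<\infty$ or a TD($\lambda$) trace with $\lambda<1$. Alternatively, let both be Retrace traces. Fix any positive ratio $\beta_k/\alpha_k$. The projected gradient actor-critic converges almost surely to optimality on all instances satisfying Assumption 1 if and only if $f_A=f$.

*Table 1: Incremental algorithms with projected updates and truncating traces.*

| Algorithm | Actor | Critic | Always converges? |
|---|---|---|---|
| DoMo-AC | gradient, trace $f$ | trace $f$ | yes |
| One-step | one-step | one-step | yes |
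| Multi-step evaluation only | one-step | $f\ne0$ | no |
| Multi-step improvement only | gradient, $f_A\ne0$ | one-step | no |
| Two V-trace thresholds | $\bar c_A$ | $\bar c$ | iff $\bar c_A=\bar c$ |
| GAE with TD($\lambda$) | $\lambda_A$ | $\lambda$ | iff $\lambda_A=\lambda$ |
| IMPALA update | $\psi=1$ | V-trace | no |

### 4.2 Understanding the counterexample

While the value of a rarely visited state is moving, different traces disagree about it. Of two routes to that state, the actor then overrates one by a small amount, and it will pay a small cost to take that route.

We stack many such choices into a ladder. Each rung offers an exit that costs slightly more than the exit below it. The critic records the cost accepted at one rung, and the actor then accepts a slightly larger cost at the next. A tiny disagreement thus becomes an arbitrarily large loss at the top.

That loss moves another rarely visited state, which triggers another ladder. On a ring of such modules, the disturbance circulates forever.

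## 5. Discussion

**Time scales.** Classical proofs let the step-size ratio tend to zero (Konda and Borkar, 1999) or to infinity (Bhatnagar et al., 2022). Single-timescale analyses give finite-time bounds for one-step critics with suitably chosen step sizes (Chen and Zhao, 2022; Kumar et al., 2024; Hamza and Chen, 2026).

The closest positive result is that of Baudin and Laraki (2022), who allow equal time scales for one-step, model-based fictitious play. They, and earlier Tsitsiklis (2002), control the sign of a Bellman residual, and Lemma 3 borrows this idea. The new point is that the gradient actor preserves the sign of the multi-step residual under non-uniform sampling.

**Multi-step improvement.** Efroni et al. (2018) showed that a small step towards a multi-step greedy policy can reduce the true value. Their online algorithm therefore uses two time scales and a one-step safeguard. Theorem 2 needs neither, because the actor improves the backup even when it does not improve the true value. Efroni et al. (2019) observed a related need for consistency between lookahead and evaluation in exact tree search.

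**Earlier counterexamples.** Williams and Baird (1993) and Bertsekas and Tsitsiklis (1996, Example 5.12) obtain oscillations from specially chosen update schedules. Chen (2026) and Oliviers and Vinnicombe (2026) study greedy Monte Carlo control under non-uniform updates. Schmitt et al. (2019) show that clipping the ratio in front of $\delta_t$ biases V-trace. In Theorem 5, the sampling is stationary, every backup has the correct fixed point, and the mismatch may be arbitrarily small.

**Scope.** Our results concern tabular learning, fixed behavior, and returns that are not cut at a fixed length. Theorem 5 uses a large MDP with $\gamma$ close to $1$. It does not cover softmax updates, the identity trace, or traces that differ only at ratios below $1$. The Atari experiments of Tang et al. (2023) use different thresholds for the actor and the critic. We report no experiments and make no claim that the oscillation occurs there.

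## 6. Conclusion

Differentiating the critic's own backup makes multi-step off-policy actor-critic globally convergent at every step-size ratio. Within the standard families of truncating traces, no other choice has this guarantee under projected updates. Behavior policies that follow the actor, and function approximation, remain open.

## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Baudin and Laraki (2022). Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. *ICML*.
- Benaïm, Hofbauer and Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*
- Bertsekas and Tsitsiklis (1996). *Neuro-Dynamic Programming*.
- Bhatnagar, Borkar and Guin (2022). Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470.
- Chen, X. and Zhao (2022). Finite-time analysis of single-timescale actor-critic. arXiv:2210.09921.
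- Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978.
- Efroni, Dalal, Scherrer and Mannor (2018). Multiple-step greedy policies in online and approximate reinforcement learning. *NeurIPS*.
- Efroni, Dalal, Scherrer and Mannor (2019). How to combine tree-search methods in reinforcement learning. *AAAI*.
- Espeholt et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.
- Hamza and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Konda and Borkar (1999). Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.*
- Kumar, Agrawal, Ramponi, Levy and Mannor (2024). On the convergence of single-timescale actor-critic. arXiv:2410.08868.
- Luce (1956). Semiorders and a theory of utility discrimination. *Econometrica*.
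- Munos, Stepleton, Harutyunyan and Bellemare (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Oliviers and Vinnicombe (2026). Exploring starts are not enough. arXiv:2606.15247.
- Schmitt, Hessel and Simonyan (2019). Off-policy actor-critic with shared experience replay. arXiv:1909.11583.
- Schulman, Moritz, Levine, Jordan and Abbeel (2016). High-dimensional continuous control using generalized advantage estimation. *ICLR*.
- Tang, Kozuno, Rowland, Harutyunyan, Munos, Ávila Pires and Valko (2023). DoMo-AC: Doubly multi-step off-policy actor-critic algorithm. *ICML*.
- Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*.
- Tsitsiklis (2002). On the convergence of optimistic policy iteration. *JMLR*.
- von Bahr and Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*

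# Appendix A. Proof of theoretical results

Below, $K$ denotes a finite constant that may change from line to line.

## A.1 From the iterates to the mean flow

This section follows the differential inclusion method (Benaïm et al., 2005). Let $\xi_k$ and $\xi'_k$ be the deviations of the critic's and the actor's directions from their conditional means. Assumption 1 and Minkowski's inequality give
$$\mathbb E_k\big[|\xi_k|^q+|\xi'_k|^q\big]\le K(1+\|V_k\|)^q.\tag{5}$$
For real martingale differences and $1\le q\le2$, we have $\mathbb E|\sum d_k|^q\le2\sum\mathbb E|d_k|^q$ (von Bahr and Esseen, 1965). In particular, $\sum d_k$ converges almost surely when the right side is finite.

Place iterate $k$ at time $\sum_{j<k}\alpha_j$ and hold it until the next iterate. Call a stretch of a run *$\iota$-quiet* if $\alpha_k\le\iota$ on it, and every sum over consecutive indices of each of
$$\alpha_k\xi_k,\qquad\beta_k\xi'_k,\qquad\beta_k\langle\xi'_{k,x},\pi_{k,x}\rangle,\qquad\beta_k\Sigma_{k,x}^2\xi'_{k,x},\qquad\beta_k^2|\xi'_k|^2$$
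has norm at most $\iota$.

**Lemma 7.**

(a) Stop the run no later than the exit of $V_k$ from a given bounded set. Its part from index $k_0$ onward is $\iota$-quiet with probability at least $1-K_\iota\sum_{k\ge k_0}\alpha_k^q$.

(b) Take time-shifted $\iota_n$-quiet stretches with $\iota_n\to0$ and $V$ uniformly bounded. A subsequence converges locally uniformly to a solution of the mean flow.

*Proof.* (a) For the first four sums, use (5), the inequality above and Doob's inequality. For the last, use $\sum s_k^2\le(\sum|s_k|^q)^{2/q}$ and Markov's inequality.

(b) The critic's drift $Du$ is bounded and continuous in $(\pi,V)$, and its noise sums vanish. For softmax updates,
$$\pi_{k+1,x}=\pi_{k,x}+\beta_k\Sigma_{k,x}^2\hat g_{k,x}+O(\beta_k^2|\hat g_k|^2).$$
For projected updates, nonexpansiveness gives, for every distribution $p$,
$$|\pi_{k+1,x}-p|^2\le|\pi_{k,x}-p|^2+2\beta_k\langle\hat g_{k,x},\pi_{k,x}-p\rangle+\beta_k^2|\hat g_k|^2.$$
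Sum these relations over an interval, taking $p$ to be the policy at its start. This shows that the paths are asymptotically equicontinuous, so a subsequence converges.

Pass also to weak-star limits of the bounded functions $(\beta_k/\alpha_k)\omega_k$ and $(\beta_k/\alpha_k)\omega_k\psi_k$, and call them $\kappa$ and $\kappa\psi$. The superdifferential of $f_A$ is convex-valued and upper semicontinuous, so $\psi$ is admissible. This proves the claim for the critic and for softmax updates.

In the projected case, the limit satisfies
$$|\pi_x(t)-p|^2-|\pi_x(s)-p|^2\le2\int_s^t\kappa_x\langle Q_x,\pi_x-p\rangle .$$
Taking $p=\pi_x(s)$ shows that $\pi$ is Lipschitz. Differentiating gives (4) for each vertex $p$, and hence for all $p$. ∎

## A.2 Proof of Lemma 3 (The actor never lowers a target)

The trace has countably many kinks, and $\dot\pi(a|x)=0$ almost everywhere on each level set of $\pi(a|x)$. Hence $\frac{d}{dt}\mu f(\rho)=\psi\dot\pi$ almost everywhere, whichever admissible $\psi$ is used. Differentiating (2) gives
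$$\dot W=E+\gamma P^\pi\dot V+\gamma C(\dot W-\dot V),$$
which is the stated identity. This is the step that uses matching: the coefficient of $\dot\pi$ is exactly the actor's $Q$.

For softmax updates, $E(x)=\kappa_x|\Sigma_xQ_x|^2$. For projected updates, take $p=\pi_x(t\pm s)$ in (4) and let $s\downarrow0$. This gives $E(x)=|\dot\pi_x|^2/\kappa_x$. In both cases $E\ge0$.

Thus $v=Du$ satisfies $\dot v\ge-D(I-\Gamma^\pi)v$. Let $m=\max_x(-v(x))^+$. At almost every time with $m>0$, evaluating at a maximizing state gives
$$\dot m\le b(x)(-m+\gamma m)\le-(1-\gamma)b_{\min}m.\qquad∎$$

## A.3 Proof of Theorem 2 (Matched traces converge)

**Boundedness.** We rescale the noise as in Tsitsiklis (1994). Let $G_k=1+\max_{j\le k}\|V_j\|$. By (5), $\sum\alpha_k\xi_k/G_k$ converges almost surely. Since $G_k$ is nondecreasing, summation by parts gives $\|\sum_{k=m}^{n-1}\alpha_k\xi_k\|=o(G_n)$ as $m\to\infty$, uniformly in $n>m$.

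Suppose that $G_n\to\infty$. Consider record times $n$ with $V_n(x)=G_n-1$; negative records are symmetric. Let $m<n$ be the last index with $V_m(x)\le\frac{1+\gamma}2G_n$. Then $m\to\infty$ with $n$. Since $\|W_k\|\le\gamma G_n+K$, we have $u_k(x)<0$ for $m<k<n$ when $n$ is large. Therefore $V_n(x)\le(\frac{1+\gamma}2+o(1))G_n$, a contradiction.

**The limit set.** Let $\Omega$ be the compact set of limit points of $(\pi_k,V_k)$. By Lemma 7, almost surely, each point of $\Omega$ lies on a solution that is defined on all of $\mathbb R$ and stays in $\Omega$. Applying Lemma 3 from arbitrarily early times gives $u\ge0$ on $\Omega$. Thus $V$ is nondecreasing along these solutions. Iterating the monotone operator $\mathcal R_f^\pi$ gives
$$V\le V^\pi\le V^*\quad\text{on }\Omega.\tag{6}$$
If $V$ is constant on a time interval, then on that interval $u=0$, $V=V^\pi$ and $Q=r+\gamma PV$. Lemma 3 also gives $E=0$ there.

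**Projected updates.** Choose a point of $\Omega$ that minimizes $\mathcal L=\sum_xV(x)$. Along a solution through it, $V$ is constant at all earlier times. There $E=0$, so $\dot\pi=0$, and (4) says that $\pi$ is greedy for $V=V^\pi$. Hence $V=V^*$ at the minimizer. By (6), $V=V^\pi=V^*$ on all of $\Omega$.

**Softmax updates: the critic converges.** Here $E=0$ means that $Q_x$ is constant on the support of $\pi_x$. A constant $V$ is therefore the value of a deterministic policy, and there are finitely many of these.

Suppose that $\mathcal L(V_k)$ does not converge. Then it makes infinitely many downcrossings of some interval $[l_1,l_2]$ that contains no value of $\mathcal L$ at a deterministic policy. Shift time to the last iterate above $l_2$ in each downcrossing, and take a limit solution.

This solution starts at $\mathcal L=l_2$ and is nondecreasing. The durations of the downcrossings must therefore tend to infinity, so the solution also stays at or below $l_2$. Hence $V$ is constant with $\mathcal L=l_2$, a contradiction.

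So $\mathcal L$ is constant on $\Omega$, and $V$ is constant along every solution in $\Omega$. It takes finitely many values on $\Omega$, and the increments of $V_k$ vanish. It follows that $V_k\to V_\infty$ and $Q_k\to Q_\infty=r+\gamma PV_\infty$. Moreover, $\pi_k(a|x)\to0$ whenever $Q_\infty(x,a)\ne V_\infty(x)$.

**Softmax updates: the limit is optimal.** We adapt the partition of actions used by Agarwal et al. (2021) to noisy updates. Fix a state and drop it from the notation. The logit $\theta_k(a)$ has drift $\beta_k\omega_k\pi_k(a)A_k(a)$, where
$$A_k=Q_k-\langle\pi_k,Q_k\rangle\to A=Q_\infty-V_\infty .$$
Its noise has a convergent sum, also after multiplication by a bounded predictable sequence. Its squared increments are summable.

Split the actions into $I_+,I_0,I_-$ by the sign of $A$. We know that $\pi_k(I_0)\to1$. Suppose that $a_+\in I_+$. Its drift is eventually positive, so $\theta_k(a_+)$ is bounded below. For $a\in I_-$, either $\sum\beta_k\omega_k\pi_k(a)<\infty$, or $\theta_k(a)\to-\infty$ and so $\pi_k(a)=o(\pi_k(a_+))$.

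Let $\phi(s)=s$ for $s\ge0$ and $\phi(s)=e^s-1$ for $s<0$. Put $\Psi_k=\sum_{a\in I_0}\phi(\theta_k(a))$. If $\phi'(\theta_k(a))\ne1$, then $\theta_k(a)<0$, so $\pi_k(a)\le K\pi_k(a_+)$. Also, $A_k\to0$ on $I_0$ and $\sum_a\pi_k(a)A_k(a)=0$. The first-order drift of $\Psi_k$ is therefore
$$\beta_k\omega_k\Big[-\sum_{a\in I_+\cup I_-}\pi_k(a)A_k(a)+o(\pi_k(a_+))\Big].$$
The term of $a_+$ eventually absorbs all the $o(\pi_k(a_+))$ terms, and the remaining positive terms are summable. Since $\phi'$ is Lipschitz, $\Psi_k$ is bounded above.

As $\phi\ge-1$, every logit in $I_0$ is then bounded above. This gives $\pi_k(a_+)\ge\pi_k(I_0)/K$, contradicting $\pi_k(a_+)\to0$. Hence $I_+$ is empty at every state, and $V_\infty=V^*$. Now (6) gives $V^{\pi_k}\to V^*$. ∎

## A.4 Proof of Proposition 4 (Speed-up of the mean flow)

By (1) and Lemma 3, $u\ge0$ at all times. Thus $V$ is nondecreasing, $V\le W\le V^\pi\le V^*$, and $\dot W\ge E$. In particular, $\int_0^\infty E(x)\le e_0$.

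Let $\Phi_x(p)$ be the right side of (2) with $\pi_x$ replaced by $p$, keeping $V$ and $u$ fixed. It is concave because $u\ge0$, and $Q_x$ is a supergradient at $\pi_x$. By (4),
$$\Phi_x(\pi^*_x)-\Phi_x(\pi_x)\le\sqrt2\,|\dot\pi_x|/\kappa_x\le\sqrt{2E(x)/\kappa}.$$
Let stars denote the objects of $\pi^*$, and put $W^*=\mathcal R_f^{\pi^*}V$. Equation (2) gives
$$W^*-W=(I-\gamma C^*)^{-1}(\Phi(\pi^*)-\Phi(\pi)).$$
By Cauchy–Schwarz, the average of $W^*-W$ over any time window of length $t$ is at most $\Delta=(1-\gamma)^{-1}\sqrt{2e_0/(\kappa t)}$.

Let $\bar e(s)\ge0$ be the average of $V^*-V$ over $[s,s+t]$. Since $W^*-V=(I-\Gamma^*)(V^*-V)$,
$$\dot{\bar e}\le-D\big[(I-\Gamma^*)\bar e-\Delta\mathbf 1\big].$$
Evaluating at a maximal coordinate gives $\|\bar e(t)\|\le e^{-(1-\eta^*)b_{\min}t}e_0+\Delta/(1-\eta^*)$. Finally, $V^*-V^{\pi(2t)}\le V^*-V(2t)\le\bar e(t)$. ∎

## A.5 Proof of Theorem 5 (Mismatched traces fail)

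We first show that a ring of threshold units sustains a pulse, as in an excitable medium. We then realize each unit by a ladder, which is a version of Luce's (1956) chain of individually unnoticed differences.

### A ring of threshold units

Let $\vartheta=1/10$ and $h(t)=(1-t)e^{-t}\mathbf 1\{t\ge0\}$. Fix $\sigma\in\{-1,1\}$.

**Lemma 8.** There exist $\varepsilon_0>0$ and $n$ with the following property. For $i\in\mathbb Z_n$, let $F_i:[0,\infty)\to[0,1]$ be measurable, and put
$$S_i=\sigma\,h*F_i+\mathbf 1\{i=0\}e^{-t}.$$
Suppose that $F_{i+1}=1$ wherever $S_i\ge\vartheta+\varepsilon_0$, and $F_{i+1}=0$ wherever $S_i\le\vartheta-\varepsilon_0$. Then $\limsup_{t\to\infty}S_0(t)>\vartheta+\varepsilon_0$.

*Proof. Exact pulses.* For $w\in[1,4]$, let $\ell_w=h*\mathbf 1_{[0,w]}$. Then $\ell_w(t)=te^{-t}$ on $[0,w]$, and
$$\ell_w(w+s)=e^{-s}\big(we^{-w}-(1-e^{-w})s\big)\qquad(s\ge0).$$
This function has one positive lobe and one negative lobe, and each is strictly unimodal.

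- We have $\ell_w>0.12$ at $t=0.15$ and at $t=1.2$. Also, $\ell_w(t)\le te^{-t}$.
- The quantity $-\ell_w(w+s)$ increases with $w$. It exceeds $0.108$ at $s=1.1$ and $0.113$ at $s=2.2$. It is at most $se^{-s}$.

Since $4e^{-4}<\vartheta$, the function $\sigma\ell_w$ equals $\vartheta$ at exactly two points $t_1<t_2$. These satisfy $t_1>0.1$ and $1<t_2-t_1<4$, and $\max\sigma\ell_w>0.11$. Both one-sided derivatives of $\sigma\ell_w$ are positive at $t_1$ and negative at $t_2$.

*Blurred pulses.* A *$\tau$-pulse with onset $a$* is a measurable $[0,1]$-valued function $F$ that equals $\mathbf 1_{[a,a+w]}$, for some $w\in[1,4]$, except within distance $\tau$ of the two endpoints. Take $a=0$. Then $h*F$ is uniformly within $O(\tau)$ of $\ell_w$.

Its derivative is $F+h'*F$, with $h'$ taken on $(0,\infty)$. The second term is within $O(\tau)$ of the continuous function $h'*\mathbf 1_{[0,w]}$. Near $t_1$ and $t_2$, the derivative therefore lies between the one-sided derivatives of $\ell_w$, up to a small error.

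By compactness of $[1,4]$, we can fix $\tau,c\in(0,1)$ so that every $\tau$-pulse has the following properties.

- The function $S=\sigma h*F$ exceeds $0.105$ somewhere.
- It is within $c$ of $\vartheta$ only inside two intervals, on which $S'\ge c$ and $S'\le-c$ respectively.
- Its two crossings of $\vartheta$ are between $1$ and $4$ apart, and the first is at least $0.1$ after the onset.

Take $\varepsilon_0=c\tau/1000$. Consider any measurable $[0,1]$-valued function that is $1$ where $S\ge\vartheta+3\varepsilon_0$ and $0$ where $S\le\vartheta-3\varepsilon_0$. It is again a $\tau$-pulse, with onset at least $0.1$ later.

*Unrolling the ring.* Let $S^{(0)}=e^{-t}\mathbf 1\{t\ge0\}$. Define recursively
$$F^{(j+1)}=\begin{cases}1&\text{where }S^{(j)}\ge\vartheta+3\varepsilon_0,\\0&\text{where }S^{(j)}\le\vartheta-3\varepsilon_0,\\F_{(j+1)\bmod n}&\text{elsewhere,}\end{cases}\qquad S^{(j+1)}=\sigma h*F^{(j+1)}.$$
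Then $F^{(1)}$ is a $\tau$-pulse with onset $0$ and width $\log10$. Hence every $F^{(j)}$ is a $\tau$-pulse, and the onsets satisfy $a_{j+1}\ge a_j+0.1$ for $j\ge1$. Set $a_0=0$.

Each $S^{(j)}$ vanishes before $a_j-1$ and is bounded in absolute value by $Ke^{-(t-a_j)/2}$, with $K$ absolute. Choose $n$ so large that, at each time $t$, all terms of $\tilde S_i=\sum_{j\equiv i}S^{(j)}$ except one have total absolute value at most $\varepsilon_0$. Call the exceptional index $j(t)$.

Put $\tilde F_i=\sum_{j\equiv i,\,j\ge1}F^{(j)}$. Then $\tilde F_{i+1}(t)=F^{(j(t)+1)}(t)$, and $\tilde S_i=\sigma h*\tilde F_i+\mathbf 1\{i=0\}e^{-t}$.

Suppose that $F_i=\tilde F_i$ on $[0,s)$ for all $i$, which is trivially true for $s=0$. For $t<s+\varepsilon_0$, the bound $|h|\le1$ gives $|S_i(t)-S^{(j(t))}(t)|\le2\varepsilon_0$. In each of the three cases above, it follows that $F_{i+1}(t)=F^{(j(t)+1)}(t)$. By induction, $F_i=\tilde F_i$ at all times. Therefore $\limsup S_0\ge0.105-\varepsilon_0>\vartheta+\varepsilon_0$. ∎

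### The MDP

Since both traces are truncating, we can choose $m_0\in(0,1)$ and $\Lambda<1$ such that $\lambda_0:=m_0f(1/m_0)$ and $m_0f_A(1/m_0)$ are at most $\Lambda$.

Take $\varepsilon_0$ and $n$ from Lemma 8, valid for both signs. Fix $\varepsilon\in(0,1/10]$ with $(K_0+2)\varepsilon\le\varepsilon_0$, where $K_0$ is the absolute constant in (10) below. For $m\in(0,1)$, write $\lambda_C=mf(1/m)$. There are two cases.

- **Case I: the gradient actor with $f_A\ne0$.** Choose $m$ so that $\lambda_A:=mf_A(1/m)$ differs from $\lambda_C$. Put $\chi=f_A'(0)|\lambda_C-\lambda_A|$. Choose $p_0\in(0,1]$ so that $f_A'(p/m)\ge(1-\varepsilon)f_A'(0)$ for $p<p_0$.
- **Case II: $\psi$ is constant.** This covers $f_A=0$ and the IMPALA actor. Put $\lambda_A=\psi\in\{0,1\}$, and choose $m$ with $\lambda_C\ne\lambda_A$. Put $\chi=|\lambda_C-\lambda_A|$ and $p_0=1$.

Let $\sigma=\operatorname{sign}(\lambda_C-\lambda_A)$. Define the costs
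$$g_1=\chi\vartheta,\qquad g_j=g_1+(j-1)p_0g_1 .$$
Choose $N$ so that $G:=g_N\ge\max(6/\varepsilon,8/\zeta)$, and put $J=G+5$. Choose $L$ with $\Lambda^LJ\le\chi\varepsilon/2$.

The last parameter is a large integer $M$, and $\gamma=1-M^{-4}$. From now on, $o(1)$ refers to $M\to\infty$ with the other parameters fixed.

The MDP consists of $n$ modules indexed by $\mathbb Z_n$. Module $i$ is given below. Unlisted rewards are zero.

| State | Regular action | Probability under $\mu$ | Weight |
|---|---|---|---|
| $z$ | stay with probability $1-M^{-2}$; go to $x_N$ of module $i-1$ with probability $M^{-2}/G$; otherwise end | $m_0$ | $(1-\lambda_0)M^2$ |
| each of $(2N+1)M$ copies of $y$ | go to $z$ | $m_0$ | $1$ |
| $x_0$ | go to a uniformly random copy of $y$ | $m$ | $(N+1)M$ |
| $x_j$, $1\le j\le N$ | *exit*, with reward $-g_j$: go to $x_0$ in Case I, or to a uniformly random copy of $y$ in Case II | $m$ | $M$ |
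| | *down*: enter a corridor of $L$ states leading to $x_{j-1}$ | $(1-m)/2$ | |
| each corridor state | go to the next state | $m_0$ | $M$ |

Every state also has an action *quit*. It has reward $-J$, ends the episode, and receives the remaining probability under $\mu$.

For large $M$, the weight vector $\bar b$ satisfies $\bar b^\top P^\mu\le\bar b^\top$. Indeed, the inflow is at most

- $M$ at a corridor state or at $x_j$ with $j\ge1$,
- $(N+1)M$ at $x_0$,
- $1$ at a copy of $y$, and
- $(2N+1)M+m_0\bar b(z)$ at $z$.

Take the initial law proportional to $\bar b^\top(I-P^\mu)$. The expected visit counts $b$ are then proportional to $\bar b$. After rescaling the time of the mean flow, we may assume that $b=\bar b$.

Clearly $V^*=0$. Let $\pi_0$ never exit or quit, so that it is optimal. Let $V_0=\sigma$ on the copies of $y$ in module $0$, and $V_0=0$ elsewhere.

At the end we divide rewards and values by $J$. In the present units, this replaces $\beta_k$ by $\beta_k/J$, so the gains satisfy $\kappa_x\ge b(x)/(BJ)$.

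### Confinement

Let $\underline V=-3$ at $z$, $x_0$ and the copies of $y$, and $\underline V=-3-G$ elsewhere. Consider the box $\underline V\le V\le2$. Every regular action satisfies $r+\gamma P\underline V>\underline V$ and $r+2\gamma P\mathbf 1<2$.

By (1) and monotonicity, if $\pi$ never quits and $V$ is in the box, then $W$ and $W_A$ lie strictly inside the box. By (3), every regular action then has $Q\ge-G-3$, whereas quit has $Q=-G-5$.

Let $\mathcal G$ be the set of $(\pi,V)$ with $V$ in the box and all quit probabilities at most $\iota_0$. By continuity, we can fix $\iota_0>0$ so that two facts hold on $\mathcal G$: the target $W$ is strictly inside the box, and quit has a $Q$-value at least $1$ below that of every other action.

Moving mass from $a'$ to $a$ in (4) gives
$$\dot\pi(a|x)-\dot\pi(a'|x)\ge\kappa_x\big(Q(x,a)-Q(x,a')\big)\qquad\text{whenever }\pi(a'|x)>0.\tag{7}$$
Summing over $a$ shows that, in $\mathcal G$, a positive quit probability decreases at rate at least $\kappa_x/2$. Call a solution *regular* if it never quits and stays in the box.

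**Lemma 9.** Fix the MDP and any tolerance. For small enough $\iota$, a run from $(\pi_0,V_0)$ that is $\iota$-quiet up to its exit from $\mathcal G$ never exits. On every window $[t-1,t+1]\cap[0,\infty)$, it is within the tolerance of a regular solution.

*Proof.* Take runs with $\iota\to0$, stopped at exit and shifted by arbitrary times. By Lemma 7, a subsequence converges to a solution in $\mathcal G$. This solution either starts at $(\pi_0,V_0)$ or has an infinite past. In both cases, its quit probabilities vanish identically.

The solution cannot reach a face of the box, because $\dot V=D(W-V)$ is continuous and points strictly inward there. Shifting to the exit times would therefore give a contradiction. So would shifting to windows on which the approximation fails. ∎

### Each ladder is a threshold unit

In module $i$, let $Z_i=-V(z)$. Let $Y_i$ be minus the average of $V$ over the copies of $y$, and put $\ell_i=Z_i-Y_i$. Define the output of the ladder by
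$$\hat F_{i+1}=-\big[(1-\lambda_0)V(x_N)+\lambda_0W(x_N)\big]/G .$$
Along a regular solution, $\hat F_{i+1}\in[-2/G,\,1+3/G]$. Equation (2) at $z$ gives
$$(1-\lambda_0)\,u(z)=M^{-2}(Z_i-\hat F_i)+O(M^{-4}).$$
Since $\Lambda<1$, the same calculation gives $(W_A-V)(z)=O(M^{-2})$. The averages of $W-V$ and $W_A-V$ over the copies of $y$ therefore both equal $-\ell_i+o(1)$. Hence
$$\dot Z_i=\hat F_i-Z_i+o(1),\qquad\dot Y_i=Z_i-Y_i+o(1).\tag{8}$$

**Lemma 10.** For large $M$, every regular solution defined on $[t-M^{-1/2},t]$ satisfies the following at time $t$.

- If $\sigma\ell_i\ge\vartheta+\varepsilon$, then $|\hat F_{i+1}-1|\le\varepsilon$ and $V^\pi(x_N)\le-(G-2)$.
- If $\sigma\ell_i\le\vartheta-\varepsilon$, then $|\hat F_{i+1}|\le\varepsilon$.

*Proof.* By (8), $Z_i$ and $Y_i$ vary by $o(1)$ on the window. Let $\ell=\ell_i(t)$ and $U=-Y_i(t)-\lambda_C\ell$, which lies in $[-3,2]$.

Split the window into $N(L+2)+2$ equal parts. Within one part, the value of any ladder or corridor state acquires any constant bound satisfied by its target, up to $o(1)$. This is because it relaxes at rate at least $M$. We use successive parts for the successive steps below, and each bound persists to the end of the window.

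*The bottom state.* By (2), $W(x_0)=U+o(1)$, and hence $V(x_0)=U+o(1)$. In Case I, we also have $W_A(x_0)=U+(\lambda_C-\lambda_A)\ell+o(1)$. Let $p$ be the exit probability at $x_j$. In both cases, (3) gives
$$Q(x_j,\text{exit})=U-g_j+\varphi\,\chi\,\sigma\ell+o(1),\tag{9}$$
where $\varphi\in[0,1]$, and $\varphi\ge1-\varepsilon$ when $p<p_0$.

*Corridors.* At a corridor state, $W$ is $\gamma$ times a convex combination of $V$ and $W$ at the next state. A common upper or lower bound for $V$ and $W$ at $x_{j-1}$ thus propagates through the corridor, up to $o(1)$.

Now expand $W_A$ along the corridor. It is a combination of these values of $V$, apart from a remainder of weight at most $\Lambda^L$. The box has width at most $J$. So $Q(x_j,\text{down})$ satisfies the same bound, up to $\chi\varepsilon/2+o(1)$.

*Above the threshold.* We claim that $V(x_j),W(x_j)\le U-jp_0g_1+o(1)$. This holds for $j=0$. Assume it for $j-1$. While $p<p_0$, (9) gives
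$$Q(x_j,\text{exit})-Q(x_j,\text{down})\ge-g_1+\chi(1-\varepsilon)(\vartheta+\varepsilon)-\chi\varepsilon/2-o(1)\ge\chi\varepsilon/4 .$$
By (7), $p$ reaches $[p_0,1]$ in time $O(1/M)$ and stays there. In Case II, this means $p=1$. In both cases, (2) now gives
$$W(x_j)\le p\,(U-g_j)+(1-p)\big(U-(j-1)p_0g_1\big)+o(1)\le U-jp_0g_1+o(1).$$
The value $V(x_j)$ acquires the same bound, which proves the claim.

Since $V^\pi\le0$, the same recursion with $U$ replaced by $0$ bounds the true values. As $Np_0g_1\ge G-1$ and $3/G\le\varepsilon/2$, the first assertion follows.

*Below the threshold.* We claim that $V(x_j),W(x_j)\ge U-o(1)$. This holds for $j=0$. Assuming it for $j-1$, (9) gives
$$Q(x_j,\text{exit})-Q(x_j,\text{down})\le-g_1+\chi(\vartheta-\varepsilon)+\chi\varepsilon/2+o(1)\le-\chi\varepsilon/4 .$$
By (7), $p$ reaches $0$ in time $O(1/M)$ and stays there. The bound then passes from the corridor to $x_j$. At $j=N$, it gives the second assertion. ∎

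### Combining the pieces

Fix $M$ so large that Lemma 10 holds, $M^{-1/2}\le\varepsilon$, and the errors in (8) are at most $\varepsilon$. Choose the tolerance in Lemma 9 so small that it changes $Z_i$, $Y_i$, $\ell_i$, $\hat F_i$ and $V^\pi$ by at most $\varepsilon$. By Lemma 7(a), if $\sum\alpha_k^q$ is small enough, the conclusion of Lemma 9 holds with probability at least $1-\zeta$. We work on this event, and all quantities now refer to the actual run.

Define $F_{i+1}$ to be $1$ where $\sigma\ell_i\ge\vartheta+2\varepsilon$, and $0$ where $\sigma\ell_i\le\vartheta-2\varepsilon$. Elsewhere, let it be $\hat F_{i+1}$ clipped to $[0,1]$. By Lemma 10, $|F_i-\hat F_i|\le2\varepsilon$ after time $M^{-1/2}$. Before that time, the difference is at most $2$.

On every interval of length at most $1$, the run therefore satisfies the integrated equations
$$\dot Z_i=F_i-Z_i,\qquad\dot Y_i=Z_i-Y_i,$$
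up to an absolute constant times $\varepsilon$. This linear system is exponentially stable, so the errors from past intervals form a convergent series. Its impulse response from $F_i$ to $\ell_i$ is $h$. The initial condition contributes $\sigma e^{-t}$ to $\ell_0$. Hence, for an absolute constant $K_0$ and all $t\ge0$,
$$\big|\sigma\ell_i-\sigma h*F_i-\mathbf 1\{i=0\}e^{-t}\big|\le K_0\varepsilon.\tag{10}$$

Since $(K_0+2)\varepsilon\le\varepsilon_0$, the functions $F_i$ satisfy the hypothesis of Lemma 8. Therefore $\sigma\ell_0\ge\vartheta+2\varepsilon$ at arbitrarily late times. At each such time, Lemmas 9 and 10 give $V^{\pi_k}(x_N)\le-(G-3)$ in module $0$.

Finally, divide rewards and values by $J=G+5$. The rewards now lie in $[-1,0]$, and the initial critic error is $1/J\le\zeta$. The recurring loss is at least $(G-3)/(G+5)\ge1-\zeta$. ∎
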